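# Below the Line Buffer: Shift Invariance and Small Memory Force Recurrent Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming an $n\times n$ image through a convolutional network takes buffers that grow linearly with $n$. RNNPool avoids them by summarizing each row with one Recurrent Neural Network (RNN) and the row summaries with another. We prove that analytic, shift-invariant operators have essentially no other option. If such an operator can be evaluated in one pass with $h$ real registers, by any continuous algorithm and in any pixel order, then it equals a nested RNNPool with hidden size polynomial in $h$ and $\log n$. For prime $n$, this is the usual row-then-column pipeline after a linear re-indexing of the pixels. We also prove that one more symmetry eliminates even this option. An operator that is invariant under quarter turns and needs at most $n/4$ registers in raster order is, around almost every image, a $1\times1$ feature map followed by spectral pooling and a readout. The threshold is optimal up to a constant. For prime $n$ and the full symmetry of the square, the same conclusion holds for every pixel order, with a threshold of order $n/\log n$.

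## 1 Introduction

Working memory often decides whether a vision model fits on a microcontroller. Saha et al. [1] gave a lower bound on the memory of a convolutional network that is executed without recomputation. The bound is linear in the side of the image, and it reflects the *line buffers* that hold recent rows of each activation map. Average pooling needs no such buffer, but it ignores the arrangement of the pixels.

Their operator, RNNPool, lies between these extremes. One RNN summarizes each row of a patch, and a second RNN summarizes the results. A second pipeline does the same for the columns. Each pipeline is sensitive to spatial arrangement, yet needs only the hidden states of its two RNNs.

A lower bound for convolutions and one construction that evades it leave the design problem open. Some other architecture, perhaps reading the pixels in an unusual order, might express much more in the same memory. It is also unclear whether RNNPool needs both of its sweeps. To settle these questions, one has to describe *all* operators that can be evaluated in small memory.

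In this paper, we give such a description for analytic operators that are invariant under cyclic shifts. We assume nothing about the architecture. Only the operator is assumed symmetric, and the algorithm that evaluates it need not be.

Our contributions are as follows:

- We show that nested RNNPool is complete for low-memory shift-invariant pooling, up to a polynomial change in the hidden size (Theorem 1).
- We show that symmetry between the two axes creates a gap. An operator either reduces to spectral pooling of pointwise features or needs about a row of memory (Theorem 2).
- We derive a line-buffer lower bound that holds for every architecture (Corollary 3). It shows that the second sweep of RNNPool can reduce memory from $\Theta(n)$ to a constant.

## 2 Related Work

**Memory-efficient inference:** Depth-first execution [2], operator reordering [3] and patch-based inference [4] reduce the memory of a given network. Recent work provides schedules with optimality certificates [5] and near-optimal in-place convolutions [6]. Like the bound in [1], these results start from a fixed computation graph. Recurrent sweeps over images were used earlier in ReNet [7].

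**Architectures forced by symmetry:** Equivariant linear layers are convolutions [8], and permutation-invariant functions can be represented by sum pooling [9]. Deterministic streaming algorithms for permutation-invariant functions can be made mergeable [10], and turnstile algorithms can be converted to linear sketches [11]. The last two results rely on correctness under every reordering of the stream. We have only $O(n^2)$ symmetries of $n^2$ pixels to work with.

**Aggregation over rows and columns:** The closest precedent for Theorem 2 comes from economics. Nataf [12] showed that consistent aggregation of a table by rows and by columns forces an additive form, and Gorman [13] treated general overlapping groups of variables. The Eckmann–Hilton argument [14] is an algebraic relative, and Diehl [15] gives a categorical account of aggregation over images. Theorem 2 differs from Nataf's theorem as follows:

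a. Our summaries are vectors, with no monotonicity assumption. Vector summaries of dimension $n$ can be arbitrary, so the question becomes one of finding a threshold.

b. The number of additive features is at most the number of registers.

c. In the second part of the theorem, the algorithm need not respect rows or columns at all.

**Tools:** Measuring information by ranks of derivatives goes back to Leontief [16] and Abelson [17], and to nonlinear observability [18]. Claim 5 uses Razborov's argument for submodular complexity measures [19]. It is related in spirit to Buser's inequality for abelian Cayley graphs [20] and to the ring structure of vertex-transitive graphs with small separations [21]. Claim 4 combines Chebotarëv's theorem [22] with a degeneration to a fixed point, an idea used by Kollár and Szabó [23].

## 3 What is a Low-Memory Pooling Operator?

### 3.1 Operators and One-Pass Algorithms

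Pixels are indexed by $G=\mathbb Z_n^2$, where $n\ge2$, and take values in $X=[0,1]^k$. A *pooling operator* is a map $f=(f_1,\dots,f_m):X^G\to\mathbb R^m$. It is *analytic* if it extends real-analytically to $O^G$ for an open box $O\supset X$. This covers networks built from sigmoid, tanh, SiLU or GELU units and softmax attention. It is *shift-invariant* if cyclic shifts of the image leave its value unchanged. Stride-one convolutions with circular padding, followed by global average pooling, have this property.

A *one-pass algorithm with $h$ registers* fixes an order $v_1,\dots,v_{n^2}$ of the pixels and an initial state $z_0\in\mathbb R^h$. It computes
$$z_t=T_t(z_{t-1},x_{v_t})\in\mathbb R^h$$
and outputs $F(z_{n^2})$. The maps $T_t$ and $F$ are continuous and otherwise arbitrary. When the input is an activation map, reading it once corresponds to not recomputing it.

We say that $f$ *has memory $h\ge1$* in an order if such algorithms approximate $f$ uniformly to every desired accuracy. *Raster order* reads the image row by row. Logarithms are to base 2, and all implied constants are absolute.

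### 3.2 Two Families of Low-Memory Operators

**Nested RNNPool:** An RNN of hidden size $D$ applies one continuous cell repeatedly, starting from a fixed state in $\mathbb R^D$, and returns its last state. Choose subgroups
$$G=H_0\supsetneq H_1\supsetneq\dots\supsetneq H_\ell=\{0\}$$
such that $H_i/H_{i+1}$ is cyclic of order $q_i$, generated by $g_i\in H_i$. Set $S_\ell(u)=x_u$ and
$$S_i(u)=\mathrm{RNN}^{(i)}\big(S_{i+1}(u),\,S_{i+1}(u+g_i),\,\dots,\,S_{i+1}(u+(q_i-1)g_i)\big).$$
A *nested RNNPool* outputs a continuous function of $S_0(0)$. It runs in one pass with $\ell D\le 2D\log n$ registers.

If $n$ is prime, then $\ell=2$. The operator is then a single forward pipeline of RNNPool, applied to the re-indexed image $x'_{a,b}=x_{ag_0+bg_1}$.

**Spectral pooling:** Let $\chi_1,\dots,\chi_r$ be characters of $G$, that is, Fourier modes. Consider
$$f(x)=F\Big(\sum_{u\in G}\chi_1(u)\phi_1(x_u),\ \dots,\ \sum_{u\in G}\chi_r(u)\phi_r(x_u)\Big).\tag{1}$$
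This applies a $1\times1$ feature map and keeps one Fourier coefficient of each feature, in the manner of spectral pooling [24]. Trivial characters give average pooling.

## 4 How Can an Operator Avoid the Line Buffer?

**Shift invariance forces recurrent pooling:** Our first result turns an arbitrary algorithm into an RNNPool. The scan directions, the hierarchy and the sharing of weights are all part of the conclusion.

**Theorem 1.** *Let $f$ be analytic and shift-invariant, with memory $h$ in some order. Then $f$ is equal on all of $X^G$ to a nested RNNPool of hidden size $O(h^3\log^5n)$. If $n$ is prime and $h\le n/(400\log n)$, then hidden size $O(h^2\log^2n)$ suffices.*

In particular, an analytic shift-invariant operator has polylogarithmic memory if and only if it is a nested RNNPool of polylogarithmic hidden size.

The proof is in Appendices A–C. The main difficulty is that the number of registers needed to summarize a set of pixels is not a submodular function of the set. We therefore work first with ranks of Hessian blocks, which are submodular. Combining random shifts of one cheap cut produces a Fourier mode whose bands are all cheap, and this mode gives a scan direction. We then return to the given algorithm and stop it at suitable times to control derivatives of every order.

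**A further symmetry forces spectral pooling:** One pipeline treats the two axes differently. The next result shows that it has to.

**Theorem 2.** *Let $f$ be analytic and shift-invariant. Assume one of the following.*

*(a) $f$ is invariant under a quarter turn or under transposition, and has memory $h\le n/4$ in raster order.*

*(b) $n$ is prime, $f$ is invariant under the eight symmetries of the square, and $f$ has memory $h\le n/(400\log n)$ in some order.*

*Then there are $r\le h$ characters such that $f$ has the form (1), with analytic $F$ and $\phi_j$, in a neighborhood of each image in an open set of full measure. Moreover, $f$ can be computed exactly on all of $X^G$, in every pixel order, with $2r+1$ registers.*

The $\phi_j$ may be complex-valued, but the $r$ sums in (1) are affinely equivalent to $r$ real numbers. The differentials $d\phi_j$ are globally defined meromorphic forms and do not depend on the neighborhood. The proof is in Appendix D.

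**Inference memory requirements:** Let $R(f)$ be the largest rank of a Hessian block $\big(\partial^2f_i/\partial x_u\partial x_v\big)_{u\in Z,\,v\notin Z}$, over all outputs $i$, all images and all pixel sets $Z$.

**Corollary 3.** *Let $f$ be analytic and shift-invariant. With the symmetry in (a), $f$ needs at least $\min\{R(f),n/4\}$ registers in raster order. With $n$ prime and the symmetry in (b), it needs at least $\min\{R(f),n/(400\log n)\}$ registers in every order.*

The set $Z$ need have no relation to the order of execution. One Hessian block at one image therefore certifies the bound, however the operator is implemented.

## 5 Evaluation of the Bounds on Example Operators

We take $k=1$ and $n\ge6$ in this section.

### 5.1 One Sweep versus Two

Consider the edge energy
$$E(x)=\sum_u\big(x_{u+(0,1)}-x_u\big)^2+\sum_u\big(x_{u+(1,0)}-x_u\big)^2 .$$
It has all the symmetries in Theorem 2. Let $Z$ be a grid of pixels spaced three apart. Each pixel of $Z$ has a neighbor adjacent to no other pixel of $Z$, so $R(E)\ge\lfloor n/3\rfloor^2$. One raster sweep thus needs at least $n/4$ registers.

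The two sweeps of RNNPool compute $E$ with hidden size 4. The inner RNN keeps the first pixel of its line, the previous pixel, a running sum and a start flag. The outer RNN adds the sums.

### 5.2 Sharpness of Theorem 2

**The threshold:** One raster sweep computes $E$ with $2n+1$ registers, by keeping the first row, the last $n$ pixels and a sum. A representation (1) has off-diagonal Hessian blocks of rank at most $r$, so $E$ requires $r=\Omega(n^2)$. The number of features can therefore jump from at most $h$ to order $n^2$ as $h$ passes from $n/4$ to $2n+1$.

**The extra symmetry:** The first sum in $E$ is shift-invariant and needs three registers in raster order. It also requires $\Omega(n^2)$ features.

**Primality:** Suppose $n=ab$ with $1<b\le a$. Let $f=\sum_C(\sum_{u\in C}x_u)^2$, where $C$ ranges over the cosets of $aG$. This operator has all the symmetries, and it needs two registers when read coset by coset. Taking one pixel from each coset shows that $R(f)\ge a^2\ge n$. So part (b) fails for every large composite $n$.

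**Singular features:** The operator $\prod_u(x_u-\frac12)$ needs one register. Its additive feature is $\log|x-\frac12|$, which is why (1) is stated locally.

## 6 Conclusions

We classified the analytic shift-invariant operators that can be evaluated in one pass with small memory. They are the nested RNNPool operators, up to a polynomial change in hidden size. Under the further symmetries of Theorem 2, only spectral pooling remains.

The results concern real registers, periodic images and evaluation to arbitrary accuracy. They do not cover ReLU operators or a fixed error tolerance. The cells in Theorem 1 are general continuous maps, and we do not bound their parameter count or running time. We do not know whether the hidden size can be made nearly linear in $h$, or whether the logarithm in Theorem 2(b) can be removed.

## Broader Impact

**Pros:** The classification can narrow the search for low-memory architectures, and it identifies combinations of symmetry and memory that cannot be achieved.

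**Cons:** The lower bounds should not be read as limits on the accuracy of approximate models on natural images.

## A Measuring Memory by Ranks

Throughout the appendices, $f$ is analytic and shift-invariant and has memory $h$ in a fixed order. A *prefix* is a set $\{v_1,\dots,v_t\}$ in that order. We write $\bar P=G\setminus P$.

Let $K$ be the field of fractions of the real-analytic functions on $O^G$. A vector in $K^P$ has one entry for each channel of each pixel of $P$. A subspace is *$Q$-stable* if it is closed under entrywise differentiation in each variable of each pixel of $Q$. For disjoint $P$ and $Q$, define
$$W(P,Q)=\operatorname{span}_K\{\partial^\gamma\nabla_Pf_i:\ 1\le i\le m,\ \gamma\text{ a multi-index in the variables of }Q\}.$$
This is the smallest $Q$-stable subspace of $K^P$ that contains the gradients. Put
$$W_P=W(P,\bar P),\qquad \rho(P)=\dim W_P .$$
The space $W(P,Q)$ grows with $Q$, and its restriction to $P'\subseteq P$ is $W(P',Q)$. Hence
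$$\dim W(P,Q)\le\rho(Z)\qquad\text{whenever }P\subseteq Z\subseteq\bar Q.\tag{2}$$

**Claim 1.** *Every prefix $A$ has $\rho(A)\le h$.*

**Proof.** Suppose $\rho(A)>h$. At some interior image $x$, there are $h+1$ generators of $W_A$ with linearly independent values. These values lie in the real span of the vectors $\nabla_Af_i(x_A,y)$, $y\in X^{\bar A}$. So there are $h+1$ functions $z\mapsto f_{i_j}(z,y_j)$ with independent gradients at $x_A$. Together they are injective on a small closed $(h+1)$-dimensional ball around $x_A$. By compactness, there is an $\varepsilon>0$ such that on each antipodal pair of its boundary, one of these functions differs by at least $2\varepsilon$.

The state of an algorithm after reading $A$ is a continuous map to $\mathbb R^h$. By the Borsuk–Ulam theorem it identifies an antipodal pair. So every algorithm has error at least $\varepsilon$, a contradiction. ∎

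A *summary* of $P$ is a continuous map $s_P$ from $X^P$ to a Euclidean space such that $s_P(z)=s_P(z')$ if and only if $f(z,\cdot)=f(z',\cdot)$.

**Claim 2.** *Every $P$ has a summary with values in $\mathbb R^{2\rho(P)+1}$. For disjoint $P$ and $P'$, a summary of $P\cup P'$ is a continuous function of summaries of $P$ and $P'$. Also, $f$ is a continuous function of a summary of $G$.*

**Proof.** Sontag's theorem [26] implies that for an analytic function $f(z,y)$ on a product of open boxes, finitely many values $y_j$ distinguish every pair $z,z'$ that any $y$ distinguishes. So $z\mapsto(f(z,y_j))_j$ is a summary.

At every point $(z,y)$, the values of the generators of $W_P$ span a real space of dimension at most $\rho(P)$. By Taylor expansion and the identity theorem, this space contains $\nabla_Pf_i(z,y')$ for all $y'$. The summary therefore has rank at most $\rho(P)$ everywhere. The image of a cube under an analytic map of rank at most $d$ is subanalytic of dimension at most $d$ [27]. Its secant directions form a set of dimension at most $2d$, so a generic linear map to $\mathbb R^{2d+1}$ is injective on it. This proves the first assertion.

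If two inputs have equal summaries on $P$ and on $P'$, exchanging one part at a time shows that they have equal summaries on $P\cup P'$. The induced map is continuous by compactness, and it extends to the whole Euclidean space by Tietze's theorem. The same argument applies to $f$. ∎

We next introduce Hessian ranks. For $\theta\in\mathbb R^m$, let $M_\theta=\sum_i\theta_i\nabla^2f_i$. For disjoint $P$ and $Q$, set
$$\mu(P,Q)=\max_\theta\operatorname{rank}_KM_\theta[P,Q],\qquad\lambda(P)=\mu(P,\bar P).$$
All these maxima are attained together for $\theta$ in a dense open set. Fix such a $\theta$ and write $M=M_\theta$. The columns of $M[P,\bar P]$ lie in $W_P$, so $\lambda\le\rho$.

For any $B\subseteq G$, the function $Z\mapsto\mu(Z,B\setminus Z)$ on subsets of $B$ is the cut-rank function of a symmetric matrix. It is therefore symmetric under complementation and submodular [25]. The symmetries of $f$ act on these objects by permuting both entries and variables, and they preserve $\rho$, $\mu$ and $\lambda$.

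For $Q$ and $Q'$ disjoint from $P$, say that $Q$ *spans $Q'$ on $P$* if the columns of $M[P,Q]$ span those of $M[P,Q']$. This means $\mu(P,Q)=\mu(P,Q\cup Q')$. The relation is transitive, and it persists when $P$ shrinks.

**Claim 3.** *If $Q$ spans $Q'$ on $P$, then $W(P,Q)=W(P,Q\cup Q')$.*

**Proof.** Let $\partial$ differentiate in a variable of $Q'$. For a dense set of $\theta$, the column $\sum_i\theta_i\,\partial\nabla_Pf_i$ lies in $W(P,Q)$. By linearity, so does each $\partial\nabla_Pf_i$. Derivatives commute and $W(P,Q)$ is $Q$-stable, so $\partial$ maps every generator into $W(P,Q)$. By the Leibniz rule, $W(P,Q)$ is $Q'$-stable. ∎

When $n$ is prime, a *line* is a coset of a subgroup of order $n$.

**Claim 4.** *Let $n$ be prime, let $H$ be a subgroup of order $n$, and let $U$ be a union of its cosets. Let $E\subseteq K^U$ be an $H$-invariant subspace. If $P\subseteq U$ contains at least $j$ pixels of each of these cosets, then $\dim E|_P\ge\min\{j,\dim E\}$.*

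**Proof.** Let $d=\dim E\ge1$, and let $g$ generate $H$. Let $\pi$ be the wedge product of a basis of $E$ with analytic entries. By invariance, $g$ multiplies $\pi$ by a nonzero element of $K$.

Expand $\pi$ at a constant image, in complex linear coordinates that diagonalize $g$. Let $\pi_0$ be the coefficient of its lowest monomial in the graded lexicographic order. Lowest terms multiply, and $g$ multiplies each monomial by a scalar. So $\pi_0$ is an eigenvector of $g$. Taking lowest terms in the quadratic Plücker relations shows that $\pi_0$ is decomposable. It thus represents a $d$-dimensional $H$-invariant subspace $E_0\subseteq\mathbb C^{k|U|}$.

Take $j'=\min\{j,d\}$ independent eigenvectors of $g$ in $E_0$. A nonzero combination of them is nonzero in some channel of some line, and there it has at most $j'$ frequencies. Chebotarëv's theorem [22] states that every square submatrix of a Fourier matrix of prime order is nonsingular. So the combination has fewer than $j'$ zeros there, and it cannot vanish on $P$.

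Thus $\dim E_0|_P\ge j'$, and some nonzero coordinate of $\pi_0$ has at least $j'$ of its indices in $P$. The same coordinate of $\pi$ is nonzero, so $\dim E|_P\ge j'$. ∎

## B Finding the Scan Directions

**Claim 5.** *Let $H$ be an abelian group of order $N\ge2$. Let $\kappa$ be a symmetric, submodular, translation-invariant function on its subsets, with $\kappa(\emptyset)=0$. Suppose $\kappa(A)\le h$ for a set $A$ of size $\lfloor N/2\rfloor$. Then there is a character $\chi$, of some order $q\ge2$, such that $\kappa(\chi^{-1}(I))\le100\,h\log N$ for every set $I$ of consecutive $q$-th roots of unity.*

**Proof.** The hypotheses imply that $\kappa$ is nonnegative and subadditive.

*Step 1: a partition that approximates a character.* A random translate of $A$ separates $u$ from $v$ with probability $d(u-v)$, where
$$d(g)=\frac{|A\triangle(A+g)|}{N}=\sum_{\chi\ne1}|\widehat{1_A}(\chi)|^2\,|1-\chi(g)|^2 .$$
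Let $t=\lceil8\ln N\rceil\le7\log N$. Since $N^2(7/9)^t<1$, there are translates $A_1,\dots,A_t$ that separate every pair with $d(u-v)\ge2/9$. Consider the partition they generate.

Choose $u$ uniformly in $H$, and choose $v$ uniformly in the part containing $u$. Then $\mathbb E\,d(u-v)\le2/9$. The weights $|\widehat{1_A}(\chi)|^2$, $\chi\neq1$, sum to the variance of $1_A$, which is at least $2/9$. So some $\chi\ne1$ has $\mathbb E|1-\chi(u-v)|^2\le1$.

Let $\psi$ be obtained by averaging $\chi$ over each part. The last expectation equals $2-2\,\mathbb E|\psi|^2$. Hence
$$|\psi|\le1,\qquad\widehat\psi(\chi)=\mathbb E|\psi|^2\ge\tfrac12.\tag{3}$$

*Step 2: all unions of parts are cheap.* We follow Razborov [19]. Let $S_j$ be a uniformly random member of the Boolean algebra generated by $A_1,\dots,A_j$. It is distributed as $(S\cap A_j)\cup(S'\setminus A_j)$, where $S$ and $S'$ are independent copies of $S_{j-1}$. The complement of $S'\setminus A_j$ is distributed as $S\cup A_j$. Therefore
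$$\mathbb E\,\kappa(S_j)\le\mathbb E\big[\kappa(S\cap A_j)+\kappa(S\cup A_j)\big]\le\mathbb E\,\kappa(S_{j-1})+h,$$
and $\mathbb E\,\kappa(S_t)\le th$.

For any two sets, symmetry, subadditivity and submodularity give
$$\kappa(S\triangle S')\le\kappa(S\cap S')+\kappa(S\cup S')\le\kappa(S)+\kappa(S').$$
A union of parts $B$ equals $S_t\triangle(S_t\triangle B)$, and both terms are uniformly distributed. So $\kappa(B)\le2th$.

*Step 3: isolating the character.* For real $\varphi$, let $L(\varphi)=\int_{\mathbb R}\kappa(\{\varphi>y\})\,dy$. This is the Lovász extension of $\kappa$, which is convex because $\kappa$ is submodular [28]. It is also even and positively homogeneous. Hence
$$\|\varphi\|=\frac1{2\pi}\int_0^{2\pi}L\big(\operatorname{Re}(e^{i\tau}\varphi)\big)\,d\tau$$
is a translation-invariant seminorm on complex functions. Step 2 and (3) give $\|\psi\|\le4th$. Since $\widehat\psi(\chi)\,\chi=\mathbb E_g[\chi(-g)\,\psi(\cdot+g)]$, we obtain $\|\chi\|\le8th$.

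*Step 4: all bands are cheap.* Let $b(j)$ be the value of $\kappa$ on the preimage of $j$ consecutive roots, and let $b^*=\max_jb(j)$. Submodularity, applied to a band and its shift by one root, shows that $b$ is concave. Also $b(0)=0$ and $b(j)=b(q-j)$. So
$$b(j)\ge b^*\cdot2\,\tfrac jq\big(1-\tfrac jq\big).$$
The factor multiplying $b^*$ is the probability that the band separates two independent uniform points $u,v$. Every level set of $\operatorname{Re}(e^{i\tau}\chi)$ is a band. Integrating over levels and over $\tau$ gives
$$\|\chi\|\ge\frac{2b^*}{\pi}\,\mathbb E|\chi(u)-\chi(v)|\ge\frac{b^*}{\pi}\,\mathbb E|\chi(u)-\chi(v)|^2=\frac{2b^*}\pi .$$
Thus $b^*\le4\pi th\le100\,h\log N$. ∎

We now construct the subgroup chain, starting from $H_0=G$. Given $H_i\ne\{0\}$, some prefix $A$ contains exactly $\lfloor|H_i|/2\rfloor$ of its pixels. By Claim 1, $\mu(A\cap H_i,H_i\setminus A)\le\lambda(A)\le h$. Apply Claim 5 to $\kappa(Z)=\mu(Z,H_i\setminus Z)$, obtaining a character of order $q_i$. Let $H_{i+1}$ be its kernel, and let $g_i$ be an element that it maps to $\exp(2\pi\sqrt{-1}/q_i)$.

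At level $i$, call the cosets of $H_i$ *rings* and the cosets of $H_{i+1}$ *blocks*. Adding $g_i$ orders the blocks of each ring cyclically. An *arc* is a union of consecutive blocks of one ring, possibly all of them.

For $Z\subseteq H_i$ we have $\lambda(Z)\le\mu(Z,H_i\setminus Z)+\lambda(H_i)$. Since $H_{i+1}$ is itself an arc, induction and shift invariance give
$$\lambda(Z)\le\Lambda:=\Big\lceil100\,h\sum_{i<\ell}\log|H_i|\Big\rceil\qquad\text{for every arc }Z\text{ at every level}.\tag{4}$$
Here $\Lambda=O(h\log^2n)$ in general, and $\Lambda=O(h\log n)$ for prime $n$.

## C From Hessian Ranks to Hidden States

Fix a level $i$, and write $H=H_{i+1}$ and $q=q_i$. We first find some good order of the blocks. We then show that their cyclic order is good as well.

**Claim 6.** *The blocks of $G$ can be ordered so that every initial union $U$ has $\rho(U)\le h'$, where $h'=h\Lambda$. One may take $h'=h$ if $H=\{0\}$, or if $n$ is prime, $|H|=n>h$ and $\lambda(H)\le n-h$.*

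**Proof.** Given a prefix $A$, call a block $C$ *heavy* if $|A\cap C|\ge|H|/\Lambda$. Blocks become heavy one at a time, and we order them accordingly. Let $U$ be the union of the heavy blocks.

Suppose $C$ is not heavy. By (4), a set of at most $\Lambda$ pixels of $C$ spans $C$ on $\bar C$, and so does each of its $H$-translates. A random translate meets $A$ in fewer than one pixel on average, so some translate misses $A$. Hence $C\setminus A$ spans $C$ on $U$. By Claim 3, $W_U=W(U,\bar U\setminus A)$. By (2) and Claim 1,
$$\dim W_U|_{U\cap A}\le h.\tag{5}$$

Choose $\rho(U)$ coordinates onto which $W_U$ projects isomorphically. Their $H$-translates have the same property, and some translate has at least a $1/\Lambda$ fraction of its coordinates in $A$. So $\rho(U)\le h\Lambda$.

The case $H=\{0\}$ is Claim 1. In the prime case, call $C$ heavy if $|A\cap C|>h$. Any other block has at least $n-h\ge\lambda(C)$ pixels outside $A$. By Claim 4, applied to the row space of $M[\bar C,C]$, these pixels span $C$ on $\bar C$. So (5) holds again. Claim 4 applied to $W_U$ now gives $\min\{h+1,\rho(U)\}\le h$. ∎

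**Claim 7.** *If an arc $J$ has at least $2\Lambda$ blocks, then its first $\Lambda$ and last $\Lambda$ blocks together span $J$ on $\bar J$. For a whole ring, any block may be taken as the first.*

**Proof.** Let $Y$ be an arc of $\Lambda+1$ blocks. By (4), one of its blocks is spanned on $\bar Y$ by the blocks that precede it in $Y$. Any block of $J$ outside the two end groups can be placed at that position by a translate of $Y$ lying inside $J$. It is therefore spanned on $\bar J$ by earlier blocks of $J$. Induction along $J$ finishes the proof. ∎

**Claim 8.** *Every arc $Z$ has $\rho(Z)\le2h'+36\,h'\Lambda(1+\ln q)$.*

**Proof.** Number the blocks of a ring cyclically. For $a,b\ge0$ with $a+b+1\le q$, let $[-a,b]$ denote the corresponding arc, and set
$$e(a,b)=\dim\big\{\omega|_{\text{block }0}:\ \omega\in W_{[-a,b]},\ \omega\text{ vanishes on blocks }-a,\dots,-1\big\}.$$
If $Z\subseteq Z'$, then $W_{Z'}|_Z\subseteq W_Z$. So $e$ is nonincreasing in both arguments. By Claim 6, $e(0,0)=\rho(H)\le h'$. For an arc $Z$ of $j$ blocks, counting dimensions one block at a time gives
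$$\rho(Z)=\sum_{a+b=j-1}e(a,b)\le2\sum_{0\le a\le(q-1)/2}e(a,a).\tag{6}$$

It suffices to prove $e(a,a)\le18h'\Lambda/a$ for $1\le a\le(q-1)/2$. This is immediate if $a<12\Lambda$. Otherwise, put
$$s=\lfloor a/(6\Lambda)\rfloor-1\ge a/(18\Lambda),\qquad w=2(s+1)\Lambda\le a/3 .$$

Add blocks to $U$ in the order of Claim 6. Stop as soon as some arc $Y$ of $w$ blocks, in any ring, contains $s$ blocks of $U$. Every arc of $w$ blocks then contains at most $s$ blocks of $U$. It therefore contains a *gap*, meaning $2\Lambda$ consecutive blocks outside $U$.

Choose a gap among the $w$ blocks before $Y$ and a gap among the $w$ blocks after $Y$. Let $Z\supseteq Y$ be the arc strictly between them. It has at most $3w\le a$ blocks.

The rest of this ring is an arc that begins and ends with a gap. Every other ring can be cut open in the middle of a gap. By Claim 7, $\bar Z\setminus U$ spans $\bar Z$ on $Z$. Claim 3 and (2) give
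$$\dim W_Z|_{Z\cap U}=\dim W(Z\cap U,\bar Z\setminus U)\le\rho(U)\le h'.$$

Now count the left side one block at a time, in cyclic order. Each block of $Z\cap U$ contributes at least $e(a,a)$, and there are at least $s$ such blocks. Hence $e(a,a)\le h'/s\le18h'\Lambda/a$. ∎

We can now assemble the RNNs.

**Proof of Theorem 1.** Let $\rho^*$ be the largest value of $\rho$ on an arc at any level, and let $D=2\rho^*+2$. Claims 6 and 8 give
$$D=O(h\Lambda^2\log n)=O(h^3\log^5n).$$
If $n$ is prime and $h\le n/(400\log n)$, then Claim 5 gives $\lambda(H_1)\le200\,h\log n\le n-h$. So $h'=h$ at both levels, and $D=O(h^2\log^2n)$.

We construct the RNNs from the innermost level outwards, so that $S_i(u)$ is a summary of $u+H_i$. At the innermost level the inputs are pixel values, from which the cell can compute their summaries.

After $j$ steps at $u=0$, the state of $\mathrm{RNN}^{(i)}$ is to hold the counter $j$ and a summary of the first $j$ blocks of $H_i$, padded with zeros. By Claim 2, this state fits in $\mathbb R^D$, and the next state is a continuous function of it and of the summary of the next block. These updates are specified on disjoint closed sets, one for each counter value. By Tietze's theorem they extend to a single continuous cell.

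By shift invariance, the same cell produces a summary of $u+H_i$ for every $u$. Finally, Claim 2 makes $f$ a continuous function of $S_0(0)$. ∎

## D Small Rows and Small Columns Force Sums

Call $I\subseteq\mathbb Z_n$ *determining* if, for every row and every column $R$, restricting $W_R$ to the pixels at positions $I$ is injective. The rows of $M[\bar R,R]$ lie in $W_R$, so those pixels then span $R$ on $\bar R$.

For the next two claims, assume that $I_1,\dots,I_4$ are disjoint determining sets. Put $Q_a=I_a\times I_a$ and $r=\dim W(Q_1,Q_2)$.

**Claim 9.** *There is a unique $r$-dimensional subspace $W\subseteq K^G$ that contains every $\nabla f_i$ and satisfies*
$$W|_{G\setminus\{v\}}\text{ is }\{v\}\text{-stable for every pixel }v.\tag{7}$$
*It restricts injectively to each $Q_a$, and $W|_{\bar Q_a}=W(\bar Q_a,Q_a)$.*

**Proof.** We use the following gluing rule. Suppose that $E\subseteq K^{P\cup P'}$ restricts injectively to $P\cap P'$, and that $E|_P$ and $E|_{P'}$ are $\{v\}$-stable. Then $E$ is $\{v\}$-stable. Indeed, the derivative of an element of $E$ agrees with one element of $E$ on $P$ and with another on $P'$. These two agree on $P\cap P'$, so they are equal.

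Write $E_a=W(\bar Q_a,Q_a)$. Say that $v$ is *clear of $a$* if neither its row nor its column meets $Q_a$. Every pixel is clear of at least two indices. A pixel of $Q_b$ is clear of every $a\ne b$.

*Step 1: $E_a$ restricts injectively to $Q_b$ for $b\ne a$.* If a row or column $R$ misses $Q_a$, then $E_a|_R\subseteq W_R$. So an element of $E_a$ that vanishes on $Q_b$ vanishes on the rows through $Q_b$. It then vanishes on all columns that miss $Q_a$, and then on all rows that miss $Q_a$. These rows and columns cover $\bar Q_a$.

*Step 2: if $v$ is clear of $a$, then $E_a|_{\bar Q_a\setminus\{v\}}$ is $\{v\}$-stable.* Let $P$ consist of the pixels outside the row of $v$ and outside the columns indexed by $I_a$. On $P$, the pixel $v$ is spanned by the pixels of its row at positions $I_a$. Each of these is spanned on $P$ by the pixels of its own column at positions $I_a$, which lie in $Q_a$. By Claim 3, $E_a|_P$ is $\{v\}$-stable.

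Exchanging rows and columns gives a second such set $P'$. We have $P\cup P'=\bar Q_a\setminus\{v\}$. Also $P\cap P'\supseteq Q_b$ for another index $b$ of which $v$ is clear. The gluing rule applies by Step 1.

*Step 3: construction of $W$.* Let $Y=\bar Q_a\cap\bar Q_b$ with $a\ne b$. The space $E_a|_Y=W(Y,Q_a)$ is $Q_b$-stable by Step 2, so it equals $W_Y$. By Step 1, both $E_a$ and $E_b$ restrict isomorphically onto $W_Y$. Thus every $E_a$ has dimension $\dim E_2|_{Q_1}=r$. Define
$$W=\{\omega\in K^G:\ \omega|_{\bar Q_1}\in E_1,\ \omega|_{\bar Q_2}\in E_2\}.$$
This space contains the gradients and restricts isomorphically onto $E_1$ and onto $E_2$. So it has dimension $r$ and restricts injectively to each $Q_a$.

*Step 4: stability.* Suppose that $W$ restricts onto $E_a$ and $E_b$, with $a\neq b$, and that $v$ is clear of both. The set $(\bar Q_a\cap\bar Q_b)\setminus\{v\}$ contains one of the other two squares. So Step 2 and the gluing rule give (7) at $v$.

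Taking $\{a,b\}=\{1,2\}$ proves (7) on $Q_3\cup Q_4$. For $c=3,4$, the space $W|_{\bar Q_c}$ is therefore $Q_c$-stable. It contains $E_c$, and it equals $E_c$ by dimension. Now every pair $a,b$ is available, so (7) holds at every pixel.

Finally, let $W'$ be any $r$-dimensional space that contains the gradients and satisfies (7). Its restriction to $\bar Q_a$ contains $E_a$, and so equals $E_a$. Thus $W'\subseteq W$, and $W'=W$. ∎

We identify vectors in $K^G$ with meromorphic 1-forms. A form $\beta$ is *separable* if its component $\beta_u$ at each pixel $u$ depends only on $x_u$.

**Claim 10.** *The separable forms in $W$ make up an $r$-dimensional real vector space that spans $W$ over $K$. All of them are closed.*

**Proof.** Let $\omega^a$ be a matrix whose rows are a basis of $W$, normalized to be the identity in $r$ columns belonging to $Q_a$. Differentiate it in a variable of a pixel $v\notin Q_a$. By (7), each resulting row agrees away from $v$ with an element of $W$. That element vanishes in the $r$ chosen columns, so it is zero. Hence $\omega^a_u$ depends only on the pixels in $Q_a\cup\{u\}$.

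Write $\omega^a=T_{ab}\,\omega^b$. The matrix $T_{ab}$ consists of $r$ columns of $\omega^a$ belonging to $Q_b$, so it depends only on $Q_a\cup Q_b$. Also $T_{31}=T_{32}T_{21}$.

Substitute constants for the variables of $Q_3$, chosen so that no denominator or determinant of these matrices becomes identically zero. Mark the results by a prime. This leaves $T_{21}$ unchanged, so
$$\alpha:=T'_{31}\,\omega^1=T'_{32}\,\omega^2 .$$
By the first expression, $\alpha_u$ depends only on $Q_1\cup\{u\}$. By the second, it depends only on $Q_2\cup\{u\}$. So the rows of $\alpha$ form a separable basis of $W$.

Suppose $c\,\alpha$ is separable, with $c\in K^r$. Solving for $c$ on $Q_1$ shows that it depends only on $Q_1$. Likewise it depends only on $Q_2$. So $c$ is constant, which proves the first assertion.

Now let $\beta\in W$ be separable. Let $\xi$ and $\xi'$ be coordinate vector fields at a pixel $u$, and choose three distinct squares $Q_a,Q_b,Q_c$ that do not contain $u$. By injectivity, there are vector fields $\eta$ in the directions of $Q_b$ and $\eta'$ in the directions of $Q_c$ such that $W$ annihilates $\xi+\eta$ and $\xi'+\eta'$.

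By Claim 9, a vector field in the directions of $\bar Q_a$ is annihilated by $W$ exactly when it kills all functions $\partial^\gamma f_i$, with $\gamma$ in the variables of $Q_a$. Such fields are closed under the Lie bracket. Cartan's formula therefore gives $d\beta(\xi+\eta,\xi'+\eta')=0$. By separability, $d\beta$ pairs only directions at the same pixel. So $d\beta_u(\xi,\xi')=0$, and $\beta$ is closed. ∎

**Proof of Theorem 2 and Corollary 3.** We first find determining sets for which $r\le h$.

*Case (a).* The first row is a prefix. By Claim 1 and symmetry, $\rho(R)\le h$ for every row and column $R$. Let $d_j$ be the dimension of the restriction of $W_R$ to $j$ consecutive pixels. Since $0=d_0\le d_1\le\dots\le d_{h+1}\le h$, some $j\le h$ has $d_j=d_{j+1}$. An element that vanishes on $j$ consecutive pixels then vanishes on the next one. By shift invariance, it vanishes on all of $R$.

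So intervals of length $h$ are determining. Take $I_1,\dots,I_4$ to be the first four consecutive such intervals. The first $h$ rows form a prefix that contains $Q_1$ and misses $Q_2$. By (2), $r\le h$.

*Case (b).* Let $H=H_1$ be the subgroup from Appendix B. As in the proof of Theorem 1, Claim 6 applies with $h'=h$. So $\rho(H)\le h$, and some union $U$ of $h$ cosets of $H$ has $\rho(U)\le h$.

The hypothesis forces $n$ to be odd. The reflection $(a,b)\mapsto(a,-b)$ therefore preserves only two subgroups of order $n$, the axes, and transposition exchanges these. So a symmetry of $f$ maps $H$ to a different subgroup $H'$, and $\rho(H')\le h$.

Choose linear coordinates on $G$ in which the cosets of $H$ are the rows and the cosets of $H'$ are the columns. By Claim 4, every set of size $h$ is determining. Choose four disjoint such sets, with $I_1$ indexing the rows of $U$. Then $r\le\rho(U)\le h$ by (2).

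*The representation.* In both cases, the uniqueness in Claim 9 makes $W$ shift-invariant. So $G$ acts linearly on the real space of Claim 10. Diagonalizing this action over $\mathbb C$ gives a basis
$$\beta^j=\sum_{u\in G}\chi_j(u)\,\beta^j_0(x_u),\qquad j=1,\dots,r,$$
where each $\beta^j_0$ is a closed meromorphic 1-form in the variables of one pixel.

These forms are defined and pointwise independent on an open set of full measure. Fix an image in this set. Choose a primitive $\phi_j$ of $\beta_0^j$ on a neighborhood of its finitely many pixel values, and put $\Phi_j=\sum_u\chi_j(u)\phi_j(x_u)$. Then $d\Phi_j=\beta^j$. After an affine change of coordinates, $\Phi$ is a real submersion to $\mathbb R^r$. Each $df_i$ lies in the span of the $d\Phi_j$. By the rank theorem, $f=F\circ\Phi$ locally, with $F$ analytic. This is (1).

*All orders.* For any $Z\subseteq G$, the space $W|_Z$ contains the gradients and is $\bar Z$-stable by (7). Hence
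$$\lambda(Z)\le\rho(Z)\le r\le h .$$
Applying Claim 2 to the prefixes of any order gives an exact algorithm with $2r+1$ registers. The same inequality gives $R(f)\le h$ whenever $h$ is at most the threshold in (a) or (b), which is Corollary 3. ∎
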